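\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ui}{U^{(-1)}}

\title{The exact leading constant in the majorizing measure tail bound\\
for averaged deviations of Orlicz processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S$ be the largest deviation of a stochastic process from its average with
respect to a majorizing measure, the increments of the process being bounded in
an Orlicz norm. For every Orlicz $N$-function $U$, we estimate the distribution
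of $S$ by the majorizing measure integral with the leading constant
$\gamma=3.5911\ldots$, the root of $\gamma\ln\gamma=\gamma+1$. This constant
cannot be lowered for any $U$ such that $U(sx)/U(x)\to\infty$ for all $s>1$.
For $U(x)=\exp\{|x|^\alpha\}-1$ with $\alpha\ge3/2$, it is exactly the best
constant in the bound for the mean of $S$, for which Bednorz's theorem gives~$16$.
For the spaces $L_q$, $q>1$, it is the best constant independent of $q$ in the
bound for the $L_q$ norm of $S$.
\end{abstract}

\section{Introduction}

We study the averaged deviation
\[
S=\sup_{t\in\T}\Bigl|X(t)-f(t)-\int_\T\bigl(X(u)-f(u)\bigr)\dd\mu(u)\Bigr|
\]
of a stochastic process $X$ from a function $f$. Here $(\T,d)$ is a compact metric
space of diameter $D$, $\mu$ is a probability measure on $\T$, and the increments
of $X-f$ are bounded by $d$ in the Orlicz space $L_U(\Omega)$. We look for the best
constant in estimates of $S$ by the quantities
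\[
M_\delta=\sup_{t\in\T}\int_0^D\Ui\Bigl(\frac1{\delta\,\mu(B(t,r))}\Bigr)\dd r,
\quad 0<\delta\le1,\qquad M=M_1,
\]
where $B(t,r)$ is the closed ball with center $t$ and radius $r$.

Integrals of this kind go back to Fernique \cite{F}, and Talagrand \cite{T87}
proved that they characterize bounded Gaussian processes. Yamnenko \cite{Y}, whose
paper is our starting point, estimated $S$ with probability one and deduced bounds
for the distribution of $\sup_t|X(t)-f(t)|$. His estimate contains the square of
the measure of a ball and a random factor, whose tail is bounded in \cite{Y} for
$U$ from the class $\Delta_2$.

The first power of the measure suffices. This was shown by Talagrand \cite{T90}
under restrictions on $U$, and by Bednorz \cite{B06} for every Young function.
The paper \cite{B06} is the closest to ours and has the best constants that we know
of in this generality. Its Theorem~1.2 is a pointwise Sobolev-type inequality in
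which, for a general $U$, the majorizing measure integral has a coefficient of at
least $6\sqrt3=10.39\ldots$. It yields $\E S\le16M$. For $U(x)=|x|^q$, the same
paper bounds $\|S\|_q/M$ by a constant that equals $7.47\ldots$ for $q=2$ and tends
to $6\sqrt3$ as $q\to\infty$. Kwapie\'n and Rosi\'nski \cite{KR} and Bednorz
\cite{B07} obtained related results on moduli of continuity. Bednorz \cite{B10}
studied the necessity of majorizing measures when $d^p$ is a metric for some $p>1$.

Let $\gamma=3.5911\ldots$ be the root of $\gamma\ln\gamma=\gamma+1$. Assuming that
$M<\infty$ and that $X-f$ is separable and measurable, we prove the following.
\begin{itemize}
\item For every $N$-function $U$, all $0<\delta\le1$, and all $\varepsilon>0$,
\[
\P\{S>(1+\varepsilon)\gamma M_\delta\}\le\delta/\varepsilon
\]
(Theorem~\ref{th:tail}). If $U$ is rapidly increasing in the sense of
Definition~\ref{def:rapid} and $c<\gamma$, then $\P\{S>cM_\delta\}$ can equal one,
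however small $\delta$ is (Theorem~\ref{th:sharp}).
\item If $U$ satisfies an integral condition, which holds for
$\exp\{|x|^\alpha\}-1$ with $\alpha\ge3/2$, then
\[
\E S\le\gamma M\qquad\text{and}\qquad\P\{S>\gamma M_\delta\}\le\delta .
\]
For each such $U$, the constant $\gamma$ is the best possible in both inequalities
(Theorems~\ref{th:exp} and~\ref{th:sharp}).
\item If $U(x)=|x|^q$, $q>1$, then $\|S\|_q\le\gamma M$. The best constant for a
given $q$ tends to $\gamma$ as $q\to\infty$ (Theorems~\ref{th:Lq}
and~\ref{th:sharp}).
\end{itemize}
Optimality always refers to the class of all spaces, measures, and processes. We do
not determine the best constant for a fixed $q$. Nor do we determine the least $C$
such that $\E S\le CM$ for all $N$-functions at once; we prove that
$1+\gamma\le C\le2\gamma$.

We chain through a Poisson sample from $\mu$, along shortest paths for suitably
weighted lengths. The main observation (Lemma~\ref{lem:paths}) is that a single sum
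then controls both the length of each chain and the total length of the links.
The form of the pointwise inequality and the use of the values of $U$ along a
geometric progression are taken from \cite{B06}. Random sampling is used in a
similar way in network design by Gupta, Kumar, and Roughgarden \cite{GKR}. The
random shift of a geometric progression, and the number $\gamma$ that it produces,
are known from search and latency problems; see Kao, Reif, and Tate \cite{KRT} and
Goemans and Kleinberg \cite{GK}.

The last section contains the example that proves optimality. As in the lower
bounds of \cite{T90}, the process in it has a peak at a randomly chosen point.

\section{Orlicz spaces and majorizing measures. Notation}

\begin{definition}[see \cite{BK}]
An $N$-function is an even convex function $U$ on the real line that vanishes only
at zero and for which $U(x)/x$ tends to $0$ as $x\to0$ and to $\infty$ as
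$x\to\infty$. The space $L_U(\Omega)$ consists of the random variables $\zeta$ with
finite Luxemburg norm $\|\zeta\|_U=\inf\{r>0\colon\E U(\zeta/r)\le1\}$.
\end{definition}

We denote by $U'$ the right derivative of $U$ and by $\Ui$ the inverse of $U$ on
$[0,\infty)$, which is concave. We put $x_0=\Ui(1)$.

\begin{definition}\label{def:rapid}
An $N$-function $U$ is \emph{rapidly increasing} if $U(sx)/U(x)\to\infty$ as
$x\to\infty$ for every $s>1$.
\end{definition}

\begin{example}
The functions $e^{|x|}-|x|-1$ and $\exp\{|x|^\alpha\}-1$, $\alpha>1$, are rapidly
increasing. So is any $N$-function that equals $\exp\{|x|^\alpha\}$ for large $|x|$,
where $\alpha>0$.
\end{example}

By convexity, $U(x)-U(x/s)\le(1-1/s)xU'(x)$ for $x>0$ and $s>1$. Letting
$x\to\infty$ and then $s\to1$, we see that a rapidly increasing $U$ satisfies
\begin{equation}\label{eq:rapid}
\frac{U(x)}{xU'(x)}\to0\quad\text{as }x\to\infty .
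\end{equation}

From now on, $(\T,d)$ is a compact metric space of diameter $D>0$, and $\mu$ is a
Borel probability measure on it. For $0<\delta\le1$, put
\[
I_\delta(t)=\int_0^D\Ui\Bigl(\frac1{\delta\,\mu(B(t,r))}\Bigr)\dd r,\qquad
M_\delta=\sup_{t\in\T}I_\delta(t),\qquad
\bar I_\delta=\int_\T I_\delta\dd\mu .
\]
The subscript is omitted when $\delta=1$. We have $\bar I_\delta\le M_\delta$ and,
by concavity, $M\le M_\delta\le M/\delta$. The measure $\mu$ is called
\emph{majorizing} if $M<\infty$.

For a function $g$ on $\T$, put $\nabla g(u,v)=|g(u)-g(v)|/d(u,v)$ if $u\ne v$, and
$\nabla g(u,u)=0$.

\begin{assumption}\label{ass}
The measure $\mu$ is majorizing, the process $Y=X-f$ is separable and measurable,
and
\[
\|Y(u)-Y(v)\|_U\le d(u,v),\qquad u,v\in\T .
\]
\end{assumption}

This assumption is in force throughout Sections~\ref{sec:gen} and~\ref{sec:classes}.
It gives $\E U(\nabla Y(u,v))\le1$ and, by Jensen's inequality,
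\begin{equation}\label{eq:L1}
\E|Y(u)-Y(v)|\le x_0\,d(u,v).
\end{equation}
Hence almost all paths of $Y$ are $\mu$-integrable. We write
$\bar Y=\int_\T Y\dd\mu$, so that $S=\sup_t|Y(t)-\bar Y|$.

The function $y+1-\gamma\ln y$ attains its minimum at $y=\gamma$, where it vanishes.
Thus
\begin{equation}\label{eq:gamma}
\gamma\ln y\le y+1\quad\text{for all }y>0,\qquad\frac{\gamma+1}{\ln\gamma}=\gamma .
\end{equation}

\section{Distribution of averaged deviations for an arbitrary $N$-function}
\label{sec:gen}

Fix $R>1$. On an auxiliary probability space, with probability $\P_*$ and
expectation $\E_*$, take three independent objects: a random variable $\xi$ uniform
on $(0,1)$, a point $z_0$ with law $\mu$, and a Poisson point process $\Pi$ on
$\T\times(1,\infty)$ whose intensity is the product of $\mu$ and the Lebesgue
measure. The second coordinate of a point of $\Pi$ is called its time, and $z_0$ is
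given time~$1$. Put
\[
L_0=0,\quad n_0=1,\qquad L_k=x_0R^{k-1+\xi},\quad n_k=U(L_k),\quad k\ge1 .
\]
For $k\ge0$, define
\[
T_k=\{z_0\}\cup\{u\colon(u,\tau)\in\Pi\text{ for some }\tau\le n_k\},\qquad
r_k(t)=d(t,T_k).
\]
The sets $T_k$ are finite with probability one, they increase, and $T_0=\{z_0\}$.
For $\kappa\ge R-1$, put
\[
W_\kappa(t)=L_1r_0(t)+\kappa\sum_{k\ge1}L_kr_k(t).
\]

\begin{lemma}\label{lem:sample}
For all $t\in\T$,
\begin{equation}\label{eq:W1}
\E_*W_\kappa(t)\le\frac{\kappa I(t)-(\kappa-R+1)x_0D}{\ln R}.
\end{equation}
If $U(x)=|x|^q$, $q>1$, then also
\begin{equation}\label{eq:W2}
\E_*W_\kappa(t)\le\frac{\kappa}{\ln R}\,\Gamma(1+1/q)\,I(t).
\end{equation}
\end{lemma}

\begin{proof}
Write $m=m(r)=\mu(B(t,r))$. This number is positive for $r>0$ because $M<\infty$.
We have
\[
\P_*\{r_k(t)>r\mid\xi\}=(1-m)e^{-m(n_k-1)}.
\]
Moreover, $\E_*L_1=x_0(R-1)/\ln R$, and for every Borel function $\psi\ge0$,
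\begin{equation}\label{eq:shift}
\E_*\sum_{k\ge1}\psi(L_k)=\frac1{\ln R}\int_{x_0}^\infty\psi(x)\frac{\dd x}{x}.
\end{equation}
Consequently,
\begin{equation}\label{eq:Wexact}
\E_*W_\kappa(t)=\frac1{\ln R}\int_0^D\bigl[(R-1)x_0(1-m)+\kappa\varphi(m)\bigr]\dd r,
\end{equation}
where
\[
\varphi(m)=\int_{x_0}^\infty(1-m)e^{-m(U(x)-1)}\dd x .
\]

Let $G\ge1$ be a random variable with $\P\{G>y\}=(1-m)e^{-m(y-1)}$ for $y\ge1$. Its
mean is $1/m$, so
\[
x_0+\varphi(m)=\E\,\Ui(G)\le\Ui(1/m).
\]
Substituting this and $1-m\le1$ into \eqref{eq:Wexact} gives \eqref{eq:W1}.

Next, $1-m\le e^{-m}$, and $U(x)\le1$ for $0\le x\le x_0$. Therefore
\[
x_0(1-m)+\varphi(m)\le\int_0^\infty e^{-mU(x)}\dd x .
\]
For $U(x)=|x|^q$, the last integral equals $\Gamma(1+1/q)m^{-1/q}$. Since
$R-1\le\kappa$, we obtain \eqref{eq:W2}.
\end{proof}

\begin{definition}
Jointly measurable random maps $p_k\colon\T\to T_{k-1}$, $k\ge1$, are
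\emph{admissible} if $p_k(u)=u$ for $u\in T_{k-1}$ and $p_k$ depends only on $\xi$,
$z_0$, and the points of $\Pi$ with time at most $n_{k-1}$. The \emph{chain of
order $K$} from $t$ is given by $t_K=t$ and $t_{k-1}=p_k(t_k)$, $k=K,\dots,1$. Its
weighted length is
\[
\ell_K(t)=\sum_{k=1}^KL_k\,d(t_k,t_{k-1}).
\]
\end{definition}

With admissible maps we associate a nonrandom Borel measure $\lambda$ on
$\T\times\T$ and its total mass~$\Lambda$:
\begin{equation}\label{eq:lambda}
\lambda(F)=\E_*\sum_{k\ge1}\frac1{U'(L_k)}\sum_{u\in T_k\setminus T_{k-1}}
d\bigl(u,p_k(u)\bigr)\,\mathbf 1_F\bigl(u,p_k(u)\bigr),\qquad
\Lambda=\lambda(\T\times\T).
\end{equation}

\begin{lemma}\label{lem:chain}
Let the maps $p_k$ be admissible, and let $A$ be a bounded function such that
$\E_*\ell_K(t)\le A(t)$ for all $K$ and $t$. Let $0\le\beta<1$ be such that
$U(x)\ge\beta xU'(x)$ for all $x>0$; the value $\beta=0$ is always allowed. Then,
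for every continuous function $g$ and every $t\in\T$,
\begin{equation}\label{eq:chain}
\Bigl|g(t)-\int_\T g\dd\mu\Bigr|\le(1-\beta)A(t)+\int U(\nabla g)\dd\lambda .
\end{equation}
With probability one, for all $c>0$,
\begin{equation}\label{eq:chainY}
cS\le(1-\beta)\sup_{t\in\T}A(t)+\int U(c\nabla Y)\dd\lambda .
\end{equation}
Finally,
\begin{equation}\label{eq:mass}
\Lambda\le\int_\T\E_*\sum_{k\ge1}w_k\,d\bigl(u,p_k(u)\bigr)\dd\mu(u),\qquad
\text{where}\quad w_k=\frac{n_k-n_{k-1}}{U'(L_k)} .
\end{equation}
\end{lemma}

\begin{proof}
Since $U$ lies above its tangent at $L_k$, for $y\ge0$ and $k\ge1$ we have
\begin{equation}\label{eq:tangent}
y\le L_k+\frac{U(y)-U(L_k)}{U'(L_k)}\le(1-\beta)L_k+\frac{U(y)}{U'(L_k)} .
\end{equation}
Let $g$ be any $\mu$-integrable Borel function, and consider the chain of order $K$
from $t$. It ends at $t_0=z_0$. For $1\le k<K$, we have $t_k\in T_k$, so either
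$t_{k-1}=t_k$ or $t_k\in T_k\setminus T_{k-1}$. Applying \eqref{eq:tangent} with
$y=\nabla g(t_k,t_{k-1})$ for these $k$, we get
\begin{align*}
|g(t)-g(z_0)|&\le\bigl|g(t)-g(p_K(t))\bigr|+(1-\beta)\ell_K(t)\\
&\quad+\sum_{k\ge1}\frac1{U'(L_k)}\sum_{u\in T_k\setminus T_{k-1}}
d\bigl(u,p_k(u)\bigr)\,U\bigl(\nabla g(u,p_k(u))\bigr).
\end{align*}
Take the expectation $\E_*$. As $\E_*g(z_0)=\int g\dd\mu$, this gives
\eqref{eq:chain} with the additional term
\[
e_K(g,t)=\E_*\bigl|g(t)-g(p_K(t))\bigr|
\]
on the right. Thus \eqref{eq:chain} holds whenever $e_K(g,t)\to0$ as $K\to\infty$.

Since $L_K\ge x_0R^{K-1}$, we have
\[
\E_*d\bigl(t,p_K(t)\bigr)\le A(t)R^{1-K}/x_0 .
\]
Hence $e_K(g,t)\to0$ for continuous $g$. For the process $Y$, Fubini's theorem and
\eqref{eq:L1} give $\E e_K(Y,t)\le A(t)R^{1-K}$, which is summable in $K$. So, with
probability one, $e_K(cY,t)=c\,e_K(Y,t)\to0$ for all $c>0$ and all $t$ from a
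countable separability set of $Y$. Taking the supremum over this set proves
\eqref{eq:chainY}.

To prove \eqref{eq:mass}, condition on $\xi$, $z_0$, and the points of $\Pi$ with
time at most $n_{k-1}$. Then $p_k$ is fixed, and the points with time in
$(n_{k-1},n_k]$ form a Poisson process on $\T$ with intensity $(n_k-n_{k-1})\mu$.
Every point of $T_k\setminus T_{k-1}$ is among them. The conditional mean of the
$k$th term of \eqref{eq:lambda} with $F=\T\times\T$ is therefore at most
$w_k\int d(u,p_k(u))\dd\mu(u)$.
\end{proof}

\begin{lemma}\label{lem:paths}
There are admissible maps $p_k$ such that, for all $t\in\T$ and $K\ge1$,
\begin{equation}\label{eq:paths}
\ell_K(t)\le W_{R+1}(t)\qquad\text{and}\qquad
\sum_{k\ge1}(L_k-L_{k-1})\,d\bigl(t,p_k(t)\bigr)\le W_{R+1}(t).
\end{equation}
\end{lemma}

\begin{proof}
Put $V_0\equiv0$ and
\[
V_k(t)=\min_{u\in T_{k-1}}\bigl\{V_{k-1}(u)+L_k\,d(t,u)\bigr\},\qquad k\ge1 .
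\]
Let $p_k(t)$ be the minimizer with the earliest time. Each $V_k$ is Lipschitz with
constant $L_k$. We use the Lipschitz property of $V_{k-1}$ twice: at the minimizer
for a lower bound, and at a point of $T_{k-1}$ nearest to $t$ for an upper bound.
This gives
\begin{equation}\label{eq:sandwich}
(L_k-L_{k-1})\,d\bigl(t,p_k(t)\bigr)\le V_k(t)-V_{k-1}(t)\le(L_k+L_{k-1})\,r_{k-1}(t).
\end{equation}
In particular, $p_k(t)=t$ for $t\in T_{k-1}$, and the maps are admissible.
Iterating the definition of $V_k$ shows that $V_K(t)=\ell_K(t)$. Furthermore,
\[
\sum_{k\ge1}(L_k+L_{k-1})\,r_{k-1}(t)=L_1r_0(t)+(R+1)\sum_{k\ge1}L_kr_k(t)=W_{R+1}(t).
\]
Both inequalities in \eqref{eq:paths} now follow by summing \eqref{eq:sandwich}
over $k$.
\end{proof}

\begin{thm}\label{th:main}
Let $U$ be an $N$-function, and let Assumption~\ref{ass} hold. There is a finite
Borel measure $\lambda$ on $\T\times\T$, depending only on $(\T,d)$, $\mu$, and $U$,
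such that, for every continuous function $g$ and every $t\in\T$,
\begin{equation}\label{eq:main}
\Bigl|g(t)-\int_\T g\dd\mu\Bigr|\le\gamma I(t)-\frac{2x_0D}{\ln\gamma}
+\int U(\nabla g)\dd\lambda ,
\end{equation}
and, with probability one, for all $c>0$,
\begin{equation}\label{eq:mainY}
cS\le\gamma M-\frac{2x_0D}{\ln\gamma}+\int U(c\nabla Y)\dd\lambda .
\end{equation}
The total mass $\Lambda$ of $\lambda$ has the following bounds:
\begin{enumerate}
\item[a)] $\Lambda\le\gamma\bar I$;
\item[b)] $\displaystyle\Lambda\le\frac D{\ln\gamma}\int_{x_0}^\infty\frac{U(x)}{xU'(x)}\dd x$;
\item[c)] if $\theta,b>0$ and $U(x)\le\theta xU'(x)$ for $x\ge b$, then
$\displaystyle\Lambda\le bD+\frac{\theta\gamma^2}{\gamma-1}\,\bar I$.
\end{enumerate}
\end{thm}

\begin{proof}
Take $R=\gamma$ and the maps of Lemma~\ref{lem:paths}. By \eqref{eq:gamma} and
\eqref{eq:W1},
\begin{equation}\label{eq:EW}
\E_*W_{\gamma+1}(t)\le\gamma I(t)-\frac{2x_0D}{\ln\gamma}.
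\end{equation}
Lemma~\ref{lem:chain}, with $\beta=0$ and $A(t)$ equal to the right-hand side of
\eqref{eq:EW}, gives \eqref{eq:main} and \eqref{eq:mainY}. It remains to estimate
the right-hand side of \eqref{eq:mass}.

We have $n_{k-1}\ge U(L_{k-1})$ for all $k\ge1$, with equality for $k\ge2$. By
convexity,
\begin{equation}\label{eq:w}
w_k\le\frac{U(L_k)-U(L_{k-1})}{U'(L_k)}\le L_k-L_{k-1}.
\end{equation}
Together with the second inequality in \eqref{eq:paths} and with \eqref{eq:EW}, this
proves a).

For b), use $d(u,p_k(u))\le D$ and $w_k\le U(L_k)/U'(L_k)$, and apply
\eqref{eq:shift}.

For c), note that, by \eqref{eq:w}, the terms with $L_k<b$ contribute at most $bD$.
For the other terms,
\begin{equation}\label{eq:wtheta}
w_k\le\theta L_k\le\frac{\theta\gamma}{\gamma-1}(L_k-L_{k-1}),
\end{equation}
and we conclude as in a).
\end{proof}

\begin{thm}\label{th:tail}
Let $U$ be an $N$-function, and let Assumption~\ref{ass} hold. Then
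\begin{equation}\label{eq:mean}
\E S\le\gamma(M+\bar I)\le2\gamma M,
\end{equation}
and, for all $0<\delta\le1$ and $\varepsilon>0$,
\begin{equation}\label{eq:tail}
\P\{S>(1+\varepsilon)\gamma M_\delta\}
\le\P\{S>\gamma(M_\delta+\varepsilon\bar I_\delta)\}\le\frac\delta\varepsilon .
\end{equation}
If, in addition, $\|\bar Y\|_U\le a$ for some $a>0$, then, for all $x>0$,
\[
\P\Bigl\{\sup_{t\in\T}|X(t)-f(t)|>x+(1+\varepsilon)\gamma M_\delta\Bigr\}
\le\frac1{U(x/a)}+\frac\delta\varepsilon .
\]
\end{thm}

\begin{proof}
By Fubini's theorem, $\E\int U(\nabla Y)\dd\lambda\le\Lambda$. So \eqref{eq:mean}
follows from \eqref{eq:mainY} and the bound~a).

The function $\delta U$ is an $N$-function with the inverse $\Ui(\cdot/\delta)$, and
Assumption~\ref{ass} holds for it as well. Let $\lambda_\delta$ be the measure that
Theorem~\ref{th:main} assigns to $\delta U$. With probability one,
\begin{equation}\label{eq:delta}
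S\le\gamma M_\delta-\frac{2D\,\Ui(1/\delta)}{\ln\gamma}
+\delta\int U(\nabla Y)\dd\lambda_\delta .
\end{equation}
The last term has mean at most $\delta\gamma\bar I_\delta$, and Markov's inequality
gives \eqref{eq:tail}. The final statement follows from
$\sup_t|Y(t)|\le|\bar Y|+S$ and $\P\{|\bar Y|>x\}\le1/U(x/a)$.
\end{proof}

\section{Distribution of averaged deviations for rapidly increasing and power
functions}\label{sec:classes}

\begin{thm}\label{th:exp}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[a)] If $U$ is rapidly increasing and $\varepsilon>0$, then
$\E S\le(\gamma+\varepsilon)M+CD$, where $C$ depends only on $U$ and $\varepsilon$.
\item[b)] If $0<\delta\le1$ and
\begin{equation}\label{eq:cond}
\int_{\Ui(1/\delta)}^\infty\frac{U(x)}{xU'(x)}\dd x\le2\,\Ui(1/\delta),
\end{equation}
then $\P\{S>\gamma M_\delta\}\le\delta$.
\item[c)] If \eqref{eq:cond} holds for $\delta=1$, then it holds for all
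$0<\delta\le1$, and
\[
\E S\le\gamma M .
\]
Moreover, there is a probability measure $\nu$ on $\T\times\T$, not depending on
the process, such that $S\le\gamma M\eta$ with probability one. Here $\eta$ is the
Luxemburg norm of $\nabla Y$ with respect to $\nu$, which is finite with
probability one.
\end{enumerate}
\end{thm}

\begin{proof}
a) Put $\theta=\varepsilon(\gamma-1)/\gamma^2$. By \eqref{eq:rapid}, the bound c) of
Theorem~\ref{th:main} applies with some $b=b(U,\varepsilon)$. Take the expectation
in \eqref{eq:mainY} with $c=1$.

b) The ratio $U(x)/(xU'(x))$ does not change when $U$ is replaced by $\delta U$. By
the bound b) of Theorem~\ref{th:main} and \eqref{eq:cond}, the mass of
$\lambda_\delta$ is at most $\Lambda^*=2D\,\Ui(1/\delta)/\ln\gamma$. Hence, by
\eqref{eq:delta} and Markov's inequality,
\[
\P\{S>\gamma M_\delta\}
\le\P\Bigl\{\delta\int U(\nabla Y)\dd\lambda_\delta>\Lambda^*\Bigr\}\le\delta .
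\]

c) When $\delta$ decreases, the left-hand side of \eqref{eq:cond} decreases and the
right-hand side increases. For $\delta=1$, we have $\Lambda\le2x_0D/\ln\gamma$.
Also, $\Lambda>0$, since otherwise \eqref{eq:main} would fail for large multiples of
a nonconstant function. With $\nu=\lambda/\Lambda$, inequality \eqref{eq:mainY}
implies
\[
cS\le\gamma M+\Lambda\Bigl(\int U(c\nabla Y)\dd\nu-1\Bigr),\qquad c>0 .
\]
For $c=1$, the integral has mean at most one. This proves that $\E S\le\gamma M$ and
that $\eta<\infty$ with probability one. If $c\eta<1$, then the integral is at most
one, and $cS\le\gamma M$. Thus $S\le\gamma M\eta$.
\end{proof}

\begin{remark}\label{rem:rapid}
If the integral in \eqref{eq:cond} converges, then \eqref{eq:cond} holds for all
small $\delta$. In this case $U$ is rapidly increasing, because the Cauchy--Schwarz
inequality gives, for $s>1$,
\[
4x(\sqrt s-1)^2=\Bigl(\int_x^{sx}\frac{\dd y}{\sqrt y}\Bigr)^2
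\le\ln\frac{U(sx)}{U(x)}\cdot\int_x^{sx}\frac{U(y)}{yU'(y)}\dd y .
\]
\end{remark}

\begin{example}
Let $U(x)=\exp\{|x|^\alpha\}-1$ with $\alpha\ge3/2$; the value $\alpha=2$ corresponds
to sub-Gaussian increments. Then $x_0^\alpha=\ln2$, and
\[
\int_{x_0}^\infty\frac{U(x)}{xU'(x)}\dd x\le\int_{x_0}^\infty\frac{\dd x}{\alpha x^\alpha}
=\frac{x_0}{\alpha(\alpha-1)\ln2}<2x_0 .
\]
So \eqref{eq:cond} holds for all $\delta$. Since
$\Ui(y/\delta)\le\Ui(y)+(\ln(1/\delta))^{1/\alpha}$, we obtain
\[
\E S\le\gamma M,\qquad\P\{S>\gamma(M+Dx)\}\le e^{-x^\alpha},\quad x\ge0 .
\]
\end{example}

\begin{thm}\label{th:Lq}
Let Assumption~\ref{ass} hold with $U(x)=|x|^q$, $q>1$. Put
\[
c_q=\Gamma\Bigl(1+\frac1q\Bigr)\min\biggl\{\gamma\Bigl(\frac\gamma{\gamma-1}\Bigr)^{1/q},\
\frac2{\ln2}\Bigl(\frac32\Bigr)^{1-1/q}\biggr\}.
\]
Then $c_q<\gamma$ (for instance, $c_2<3.14$), and
\begin{equation}\label{eq:Lq}
\|S\|_q\le c_qM^{1-1/q}\bar I^{\,1/q}\le\gamma M .
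\end{equation}
Consequently, for all $x>0$,
\[
\P\Bigl\{\sup_{t\in\T}|X(t)-f(t)|>x\Bigr\}\le x^{-q}\bigl(\|\bar Y\|_q+c_qM\bigr)^q .
\]
\end{thm}

\begin{proof}
Put $\theta=1/q$. Then $U(x)=\theta xU'(x)$ for $x>0$, so $w_k\le\theta L_k$, and
Lemma~\ref{lem:chain} applies with $\beta=\theta$. Suppose that, for some admissible
maps, we have $\sup_tA(t)\le P$ and $\Lambda\le\theta Q$ in that lemma, where
$P,Q>0$. Define $\eta\ge0$ by $\eta^q=(\theta Q)^{-1}\int(\nabla Y)^q\dd\lambda$.
Then $\E\eta^q\le1$, and \eqref{eq:chainY} gives
\[
S\le\inf_{c>0}\bigl\{(1-\theta)P/c+\theta Qc^{q-1}\eta^q\bigr\}=P^{1-\theta}Q^\theta\eta
\]
with probability one. Hence $\|S\|_q\le P^{1-\theta}Q^\theta$. We use this for two
families of maps.

First take $R=\gamma$ and the maps of Lemma~\ref{lem:paths}. Inequality
\eqref{eq:wtheta} now holds for all $k$. By \eqref{eq:W2}, \eqref{eq:mass}, and
\eqref{eq:paths}, we may take
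\[
P=\gamma\,\Gamma(1+\theta)M,\qquad Q=\frac{\gamma^2}{\gamma-1}\,\Gamma(1+\theta)\bar I .
\]

Next take $R=4$, and let $p_k(t)$ be the point of $T_{k-1}$ nearest to $t$, with ties
resolved by the earliest time. These maps are admissible, and
\[
\sum_{k\ge1}L_k\,d\bigl(t,p_k(t)\bigr)=\sum_{k\ge1}L_kr_{k-1}(t)=W_4(t).
\]
We bound the chains by an argument similar to that of \cite[Lemma~2.2]{B06}. Along
the chain of order $K$,
\[
d(t_k,t_{k-1})=r_{k-1}(t_k)\le r_{k-1}(t)+\sum_{j=k+1}^Kd(t_j,t_{j-1}).
\]
Multiply by $L_k$ and sum over $k$. Since $\sum_{k<j}L_k\le L_j/3$, we get
$\ell_K(t)\le W_4(t)+\ell_K(t)/3$, that is, $\ell_K(t)\le\frac32W_4(t)$. By
\eqref{eq:W2} and \eqref{eq:mass}, we may take
\[
P=\frac32\cdot\frac2{\ln2}\,\Gamma(1+\theta)M,\qquad Q=\frac2{\ln2}\,\Gamma(1+\theta)\bar I .
\]
The two choices together prove the first inequality in \eqref{eq:Lq}.

We have $c_q=\min\{F_1(\theta),F_2(\theta)\}$, where the functions
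\[
F_1(\theta)=\gamma\,\Gamma(1+\theta)\Bigl(\frac\gamma{\gamma-1}\Bigr)^\theta,\qquad
F_2(\theta)=\frac2{\ln2}\,\Gamma(1+\theta)\Bigl(\frac32\Bigr)^{1-\theta}
\]
are log-convex. From $\Gamma(4/3)<0.893$ we find
\[
F_1(0)=\gamma,\qquad F_1(1/3)<3.58,\qquad F_2(1/3)<3.38,\qquad F_2(1)<2.89 .
\]
Thus $F_1<\gamma$ on $(0,1/3]$ and $F_2<\gamma$ on $[1/3,1]$, so $c_q<\gamma$. The
last statement follows from the Minkowski and Markov inequalities.
\end{proof}

\section{Example showing that the constant $\gamma$ cannot be lowered}

In this section, $f=0$ and $X=Y$.

\begin{lemma}\label{lem:example}
Let $s>1$, $0<\delta\le1$, and $H\ge x_0$, and let $K\ge1$ be an integer. Suppose that
\begin{equation}\label{eq:growth}
U(sx)\ge2\delta^{-1}(K+1)^3\,U(x)\quad\text{for all }x\ge H .
\end{equation}
Then there are a finite metric space $\T$ with $D\le6$, a probability measure $\mu$,
and a process $Y\ge0$ that vanishes at a fixed point $o\in\T$, such that
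Assumption~\ref{ass} holds,
\begin{equation}\label{eq:exM}
M_\delta\le sH\bigl(K(s-1)+s+7\bigr),\qquad\bar I_\delta\le6sH+\frac{M_\delta}{K+1},
\end{equation}
and every path of $Y$ satisfies
\begin{equation}\label{eq:exS}
\max_{t\in\T}Y(t)-\bar Y\ge\frac{K^2}{K+1}\,\gamma H\ln s .
\end{equation}
\end{lemma}

\begin{proof}
\emph{The space.} For $0\le k\le K$, put $h_k=Hs^k$ and $\rho_k=s^{-k}$. Let $N_k$
be the least power of two with $N_k\ge(K+1)U(h_k)$. Since $U(h_k)\ge1$, the $N_k$
are integers. Also, $N_k\le2(K+1)U(h_k)$, and $N_{k-1}$ divides $N_k$. Take a forest
with levels $0,\dots,K$ that has $N_0$ roots and in which every vertex of level
$k-1$ has $N_k/N_{k-1}$ children. Let $\T$ consist of its vertices and one more
point~$o$.

Join $o$ to every root by an edge of length $1$. Join every vertex of level $k$ to
its ancestor of level $j$, for each $j<k$, by an edge of length $\rho_j+\rho_k$. Let
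$d$ be the shortest path metric of this graph. Every point is within distance $3$ of
$o$, so $D\le6$.

\emph{The measure.} Put $\mu\{o\}=K/(K+1)$, and $\mu\{v\}=1/((K+1)^2N_k)$ for $v$ of
level $k$. By \eqref{eq:growth},
\[
\Ui\Bigl(\frac1{\delta\mu\{o\}}\Bigr)\le sH,\qquad
\Ui\Bigl(\frac1{\delta\mu\{v\}}\Bigr)\le sh_k .
\]
Hence $I_\delta\le6sH$ at $o$ and at the roots. Let $v$ have level $k\ge1$. The ball
$B(v,r)$ always contains $v$, and it contains the ancestor of level $j<k$ when
$r\ge\rho_j+\rho_k$. Therefore
\[
I_\delta(v)\le sh_k(\rho_{k-1}+\rho_k)+\sum_{j=1}^{k-1}sh_j(\rho_{j-1}-\rho_j)+6sH
\le sH\bigl(s+1+K(s-1)+6\bigr).
\]
Both inequalities in \eqref{eq:exM} follow.

\emph{The process.} Let $Z$ be a uniformly distributed vertex of level $K$. For a
vertex $v$, let $i(v)$ be the largest level of a common ancestor of $v$ and $Z$,
where a vertex counts as its own ancestor. Put $i(v)=-1$ if $v$ and $Z$ lie in
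different trees. Then $\P\{i(v)=i\}\le1/N_i$ for $0\le i\le K$. Define $Y(o)=0$ and,
for $v$ of level $k$,
\[
Y(v)=\begin{cases}
0,&i(v)=-1,\\
H\gamma\,i(v)\ln s,&0\le i(v)<k,\\
H(\gamma k\ln s+1),&i(v)=k.
\end{cases}
\]

Consider the edge from a vertex $v$ of level $k$ to its ancestor $u$ of level $j<k$,
and write $i=i(v)$. If $i<j$, then $Y(u)=Y(v)$. Otherwise $i(u)=j$, and
\eqref{eq:gamma} gives
\begin{align*}
|Y(v)-Y(u)|&=H\bigl|\gamma\ln(s^{i-j})-1\bigr|\le Hs^{i-j}=h_i\rho_j&&\text{if }j\le i<k,\\
|Y(v)-Y(u)|&=H\gamma\ln(s^{k-j})\le H(s^{k-j}+1)=h_k(\rho_j+\rho_k)&&\text{if }i=k .
\end{align*}
Consequently,
\[
\E U\Bigl(\frac{Y(v)-Y(u)}{\rho_j+\rho_k}\Bigr)\le\sum_{i=0}^K\frac{U(h_i)}{N_i}\le1 .
\]
For a root $v$, we have $\E U(Y(v)-Y(o))=U(H)/N_0\le1$. So the norm of the increment
along each edge is at most the length of that edge. By the triangle inequality,
$\|Y(u)-Y(v)\|_U\le d(u,v)$ for all $u,v\in\T$.

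Finally, $0\le Y\le Y(Z)=H(\gamma K\ln s+1)$. Since $Y(o)=0$, we have
$\bar Y\le Y(Z)/(K+1)$, and \eqref{eq:exS} follows.
\end{proof}

\begin{thm}\label{th:sharp}
The following statements hold.
\begin{enumerate}
\item[a)] Let $U$ be rapidly increasing, $0<c<\gamma$, $0<\delta\le1$, and $C\ge0$.
There are a finite metric space, a measure, and a process satisfying
Assumption~\ref{ass} such that, with probability one,
\[
S>cM_\delta+C(\bar I_\delta+D).
\]
\item[b)] Let $C_q$ be the least constant such that Assumption~\ref{ass} with
$U(x)=|x|^q$ always implies $\|S\|_q\le C_qM$. Then $C_q<\gamma$ for all $q>1$, and
\[
C_q=\gamma-O\Bigl(\frac{\ln q}q\Bigr)\quad\text{as }q\to\infty .
\]
\item[c)] Let $C_*$ be the least constant such that Assumption~\ref{ass} implies
$\E S\le C_*M$ for all $N$-functions. Then $1+\gamma\le C_*\le2\gamma$.
\end{enumerate}
\end{thm}

\begin{proof}
a) Choose $s>1$ so close to one that $\gamma\ln s>cs(s-1)$. For $H\ge1$, the bounds
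\eqref{eq:exM} and $D\le6$ imply
\[
cM_\delta+C(\bar I_\delta+D)\le H\bigl(cs(s-1)K+C'\bigr),
\]
where $C'$ depends only on $c$, $s$, and $C$. Choose $K$ so large that
\[
\frac{K^2}{K+1}\,\gamma\ln s>cs(s-1)K+C' .
\]
Since $U$ is rapidly increasing, \eqref{eq:growth} holds for some
$H\ge\max\{1,x_0\}$. Lemma~\ref{lem:example} then gives
\begin{equation}\label{eq:onesided}
S\ge\max_{t\in\T}Y(t)-\bar Y>cM_\delta+C(\bar I_\delta+D).
\end{equation}

b) Theorem~\ref{th:Lq} gives $C_q\le c_q<\gamma$. For the lower bound, take
$\delta=H=1$, $K=\lceil q^2\rceil$, and $s=(2(K+1)^3)^{1/q}$. Then \eqref{eq:growth}
holds, and $s-1$ is of exact order $(\ln q)/q$ as $q\to\infty$. By
Lemma~\ref{lem:example},
\[
C_q\ge\frac K{K+1}\cdot\frac{\gamma K\ln s}{s\bigl(K(s-1)+s+7\bigr)}
=\gamma-O\Bigl(\frac{\ln q}q\Bigr).
\]

c) The upper bound is \eqref{eq:mean}. Fix $0<\varepsilon<1/3$ and an integer
$N\ge1/\varepsilon$. Let $U$ be a rapidly increasing $N$-function equal to $x^2/4$
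on $[0,2]$ and to $x-1$ on $[2,N/\varepsilon]$. Take the example $(\T',\mu',Y')$
from the proof of a) with $c=\gamma-\varepsilon$, $\delta=\varepsilon$, and
$C=2\gamma N/\varepsilon$; primes mark the quantities that belong to it. Multiply
its metric and its process by a common factor so that $M'_\varepsilon=N$. By
\eqref{eq:onesided} and \eqref{eq:mean}, $CD'\le\E S'\le2\gamma N$. Hence
$D'\le\varepsilon$.

Add to $\T'$ a set of $N$ new points, at distance $2$ from each other and at distance
$1$ from every point of $\T'$. Let $\mu$ be the sum of $\varepsilon\mu'$ and the
masses $(1-\varepsilon)/N$ at the new points. Then $I\le N+2(1+1/\varepsilon)$ on
$\T'$, and $I\le N/(1-\varepsilon)+2+1/\varepsilon$ at the new points. So
\[
M\le\frac N{1-\varepsilon}+2+\frac2\varepsilon .
\]

Let $\Omega_0$ be an event of probability $\varepsilon$, independent of $Y'$. On
$\Omega_0$, let $Y$ equal $(1-\varepsilon)N/\varepsilon$ at one uniformly chosen new
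point and zero elsewhere. Outside $\Omega_0$, let $Y=Y'$ on $\T'$ and $Y=0$ at the
new points. The increment condition clearly holds within $\T'$. For $t\in\T'$, we
have $\|Y'(t)\|_U\le d(t,o)\le\varepsilon$, and so $\E U(Y'(t))\le\varepsilon$ by
convexity. Since $U(x)\le x$ on $[0,N/\varepsilon]$, for a new point $v$ we get
\[
\E U\bigl(Y(v)-Y(t)\bigr)\le\frac\varepsilon N\cdot\frac{(1-\varepsilon)N}\varepsilon+\varepsilon=1 .
\]
The condition for two new points follows from the triangle inequality.

On $\Omega_0$, we have $S\ge(1-\varepsilon)(N-1)/\varepsilon$. Outside $\Omega_0$, we
have $\bar Y=\varepsilon\bar Y'\le\bar Y'$, so $S\ge(\gamma-\varepsilon)N$ by
\eqref{eq:onesided}. Therefore
\[
\E S\ge(1-\varepsilon)\bigl(N-1+(\gamma-\varepsilon)N\bigr).
\]
Letting $N\to\infty$ and then $\varepsilon\to0$ gives $C_*\ge1+\gamma$.
\end{proof}

\begin{remark}
Fix a rapidly increasing $U$. By part a) of Theorem~\ref{th:sharp}, the constant
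$\gamma$ cannot be lowered in \eqref{eq:tail} or in part a) of
Theorem~\ref{th:exp}. It cannot be lowered in \eqref{eq:main} either, even if
$\lambda$ is allowed to have mass $C\bar I$ with any fixed $C$: applied to the paths
of the example, an inequality with $c<\gamma$ would give $\E S\le cM+C\bar I$.
Finally, by Remark~\ref{rem:rapid}, the constant is the best possible in
$\P\{S>\gamma M_\delta\}\le\delta$ for every $U$ and $\delta<1$ satisfying
\eqref{eq:cond}, and in $\E S\le\gamma M$ for every $U$ satisfying \eqref{eq:cond}
with $\delta=1$.
\end{remark}

\end{document}
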